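# Observer-based correct-by-design control of LTI systems: a direct proof of the accuracy bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haesaert, Van den Hof and Abate showed that a noisy discrete-time LTI system under their observer-based controller is approximately bisimilar, in expected output distance, to a noiseless reference model. The precision is computed from any solution of two matrix inequalities, with the initial state and the zero-mean noise samples taken to be mutually independent. This work gives a simpler proof of the same statement, with the same precision. The original argument constructs a set of random states and verifies that it is invariant. We replace that construction by one telescoping sum of real numbers.

## 1 Introduction

The guarantees of a safety-critical controller have to survive deployment on a plant with few sensors and noisy signals. Symbolic methods produce controllers that provably meet temporal specifications, but typically do so for a noiseless model whose whole state is measured [9].

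Haesaert, Van den Hof and Abate [6] (see also [5]) address this gap for linear time-invariant (LTI) models. They run the controlled noiseless model as a reference, and steer the plant towards it with an observer and a linear interface. Their main result [6, Theorem 6] certifies this design by an approximate bisimulation.

### Contributions

We give a direct proof of that result, stated below as Theorem 2. A solution $Q$ of its matrix inequalities defines numbers $\varepsilon^2=a_0\ge a_1\ge\dots\ge0$, where $\varepsilon$ is the claimed precision. At time $t$, the initial error contributes at most $a_t$ to the mean-square output error, and the noise of age $k$ contributes at most $a_k-a_{k+1}$. For independent zero-mean noise the contributions add, and these bounds sum to $a_0$.

The proof is self-contained. It needs neither Gaussian distributions nor strict matrix inequalities.

### Related work

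The only earlier proof of the theorem that we know is the one in [6]. We keep its error coordinates, which also appear in output-feedback model predictive control [7, 2]. Both [2] and [6] propagate the second-moment matrix of the error state.

Interface functions come from [4], and transition systems over random variables are used as in [10]. More recently, [8] compares two different partially observed systems through stochastic simulation functions. Its linear construction uses steady-state Kalman filters and a strict contraction, and yields a different bound.

Our two tools are classical. For deterministic transition systems, approximate bisimilarity reduces to closeness of trajectories [3], and Lemma 1 is an elementary case of this fact. Expanding a linear system over its noise inputs, and summing a Lyapunov relation along the powers of the system matrix, are textbook techniques (see, e.g., [1]). What we add is their use in place of the invariance argument of [6].

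### Structure of the article

Sections 2 and 3 fix the definitions and the model, and Section 4 writes out the output error. Section 5 treats the noiseless case. Section 6, which does not depend on Section 5, proves the main theorem. Section 7 illustrates the argument on the building model of [6].

## 2 Preliminaries

### 2.1 Transition systems and approximate bisimulation

A metric transition system consists of states, initial states, a transition relation, and an output map into a metric space. The following is [6, Definition 3], with both directions stated together.

**Definition 1.** Two such systems with a common output space are *$\varepsilon$-approximately bisimilar* if some relation between their states has these properties:

1. each initial state of either system is related to an initial state of the other;
2. related states have outputs at distance at most $\varepsilon$;
3. each transition from either member of a related pair is matched by a transition from the other, with related successors.

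**Lemma 1.** *Suppose that in both systems every state has exactly one successor, and that the initial states are paired so that each occurs in some pair. If the two runs from each pair have outputs within $\varepsilon$ at every time, then the systems are $\varepsilon$-approximately bisimilar.*

**Proof.** Relate the states that paired runs occupy at equal times. Properties 1 and 2 are the hypotheses. Property 3 holds because the only successors of the pair at time $t$ form the pair at time $t+1$. ∎

### 2.2 Second moments

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $X\preceq Y$ if $Y-X$ is positive semidefinite. For a random vector $\eta$ and a constant matrix $G$,

$$
\mathbb E[\eta\eta^T]\preceq X\quad\Longrightarrow\quad \mathbb E\|G\eta\|^2\le\operatorname{trace}(GXG^T). \tag{1}
$$

To see this, sum $\mathbb E(g\eta)^2\le gXg^T$ over the rows $g$ of $G$.

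## 3 Problem statement

The plant $\mathbf M$ is

$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Fw_1(t),\\
y(t)&=Cx(t)+Ew_2(t),\qquad z(t)=Hx(t),
\end{aligned} \tag{2}
$$

where $y$ is measured and the specification concerns $z$. The initial state $x(0)\in\mathbb R^n$ has mean $x_0$ and covariance $P_0$. Each noise sequence is i.i.d. with zero mean and identity covariance. The initial state and all noise samples are mutually independent, as is implicit in [6] (see Remark 1).

The reference $\bar{\mathbf M}_{\mathbf C}$ is the noiseless model under a state-based controller with discrete state $q$:

$$
\begin{aligned}
\bar x(t+1)&=A\bar x(t)+B\bar u(t), & \bar u(t)&=\bar u_{q(t)}(\bar x(t)),\\
q(t+1)&=\delta(\bar x(t),q(t)), & \bar z(t)&=H\bar x(t).
\end{aligned} \tag{3}
$$

The observer and the interface are

$$
\hat x(t+1)=A\hat x(t)+Bu(t)+L\big(y(t)-C\hat x(t)\big), \tag{4}
$$

$$
u(t)=\bar u(t)+K\big(\bar x(t)-\hat x(t)\big). \tag{5}
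$$

Equations (2)–(5) form the closed loop $\mathbf M_{\mathbf C}$. The values $q(0),\bar x(0),\hat x(0)$ are not random, and the reference on its own has the same initial states as its copy inside $\mathbf M_{\mathbf C}$. If several initialisations are admitted, hypotheses on the initial data are required for each of them.

As in [6], the closed loop is viewed as a transition system $\Sigma^*(\mathbf M_{\mathbf C})$ whose states are random variables. The state $(q,\bar x,\hat x,x)(t)$ has output $z(t)$, and its unique successor is given by (2)–(5). The reference defines $\Sigma^*(\bar{\mathbf M}_{\mathbf C})$ in the same way, with constant random variables. Outputs are compared in the metric $\mathbb E\|z-\bar z\|$.

Formally, a state carries its time index, which selects the noise sample. One may instead retain only its distribution. Successors are then still unique, and the distance to the constant $\bar z(t)$ is unchanged, so the proof covers both conventions.

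The problem is to certify a precision with which these two transition systems are approximately bisimilar.

## 4 Output error of the observer-based design

Let $\xi=\begin{bmatrix}\hat x-\bar x\\ x-\hat x\end{bmatrix}$. Subtracting the state equation in (3) from (4), and (4) from the state equation in (2), gives $\xi(t+1)=\Phi\xi(t)+v(t)$, where

$$
\Phi=\begin{bmatrix}A-BK&LC\\0&A-LC\end{bmatrix},\qquad
v=\begin{bmatrix}LEw_2\\Fw_1-LEw_2\end{bmatrix}.
$$

Put $G_k=[\,H\ \ H\,]\Phi^k$. Since $z-\bar z=G_0\xi$, superposition gives

$$
z(t)-\bar z(t)=G_t\,\xi(0)+\sum_{k=0}^{t-1}G_k\,v(t-1-k). \tag{6}
$$

For a matrix $Q\succeq0$, set $a_k=\operatorname{trace}(G_kQG_k^T)$. The precision used in [6] is

$$
\varepsilon=\sqrt{\operatorname{trace}\big([\,H\ \ H\,]\,Q\,[\,H\ \ H\,]^T\big)}=\sqrt{a_0}. \tag{7}
$$

Since $G_{k+1}=G_k\Phi$, we have

$$
a_k-a_{k+1}=\operatorname{trace}\big(G_k(Q-\Phi Q\Phi^T)G_k^T\big). \tag{8}
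$$

## 5 Accuracy without disturbances

The map (5) is an *interface with precision $\varepsilon$* if some relation satisfies properties 1–3 in the direction from the reference to the plant with its observer, with (5) supplying the matching input. It is *sensor-based* because it accesses the plant only through $\hat x$.

**Theorem 1** ([6, Theorem 5]). *Let $E=0$ and $F=0$, and let $x(0)$ be non-random. If $\xi(0)\xi(0)^T\preceq Q$ and $\Phi Q\Phi^T\preceq Q$, then (5) is a sensor-based interface with the precision (7).*

**Proof.** By (8), the sequence $a_k$ is non-increasing. Hence (6) and (1) give
$$\|z(t)-\bar z(t)\|^2\le a_t\le a_0=\varepsilon^2.$$
Relate $(q(t),\bar x(t))$ to $(\hat x(t),x(t))$ along each closed-loop run. This relation contains the initial pairs, and the input (5) carries each pair to the next. ∎

## 6 Accuracy under stochastic disturbances

In the presence of noise, the decrements (8) bound the additional terms of (6). Define

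$$
S=\begin{bmatrix}0&0\\0&(x_0-\hat x(0))(x_0-\hat x(0))^T+P_0\end{bmatrix},
$$

$$
W=\begin{bmatrix}LEE^TL^T&-LEE^TL^T\\-LEE^TL^T&FF^T+LEE^TL^T\end{bmatrix}.
$$

**Theorem 2** ([6, Theorem 6]). *In the setting of Section 3, let $\bar x(0)=\hat x(0)$, and let the symmetric matrix $Q$ satisfy*

$$
S\preceq Q,\qquad W\preceq Q-\Phi Q\Phi^T. \tag{9}
$$

*Then $\Sigma^*(\mathbf M_{\mathbf C})$ and $\Sigma^*(\bar{\mathbf M}_{\mathbf C})$ are $\varepsilon$-approximately bisimilar, with $\varepsilon$ as in (7).*

The two observations that accompany this theorem in [6] carry over. First, if the reference is simulated by, or bisimilar to, a specification, then composing the relations gives the same conclusion for the closed loop with precision $\varepsilon$. Second, if $A-BK$ and $A-LC$ are stable, then so is $\Phi$, and $Q=\sum_{k\ge0}\Phi^k(S+W+I)(\Phi^k)^T$ is a positive definite solution of (9).

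**Proof of Theorem 2.** The definitions give $\mathbb E[\xi(0)\xi(0)^T]=S$ and $\mathbb E[v(s)v(s)^T]=W$ for all $s$. By (1), (8) and (9), the first term of (6) has mean square at most $a_t$, and the noise term with index $k$ has mean square at most $a_k-a_{k+1}$.

The terms of (6) are independent, and all except possibly the first have zero mean. Their mean squares therefore add:

$$
\big(\mathbb E\|z(t)-\bar z(t)\|\big)^2\le\mathbb E\|z(t)-\bar z(t)\|^2\le a_t+\sum_{k=0}^{t-1}(a_k-a_{k+1})=a_0=\varepsilon^2. \tag{10}
$$

Now apply Lemma 1, pairing each initial state of the closed loop with its reference component. ∎

**Remark 1.** Independence enters (10) only through the vanishing of cross moments. The proof in [6] needs them to vanish as well, both for the form of $W$ and for its moment recursion, and some such assumption is necessary. Take $A=B=C=E=F=H=K=L=1$ and $x(0)=\hat x(0)=\bar x(0)$. Then $Q=\begin{bmatrix}3&-1\\-1&2\end{bmatrix}$ satisfies (9), with $\varepsilon=\sqrt3$. If Gaussian noises with $w_2=-w_1$ were allowed, the error $z(2)-\bar z(2)=w_1(1)+2w_1(0)$ would have expected modulus $\sqrt{10/\pi}>\sqrt3$.

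### 6.1 Comparison with the original proof

Both proofs use the coordinates $\xi$, the implication (1) and the Cauchy–Schwarz inequality. The proof in [6] then relates all pairs of random states that have equal reference components and satisfy $\mathbb E[\xi\xi^T]\preceq Q$, and checks Definition 1 for this relation. The sum (10) can be read as its moment recursion, unrolled and viewed through the output map. Working with that sum removes three steps.

- **The matrix invariant.** The $2n\times2n$ second moment of $\xi(t)$ is never formed or bounded for $t>0$. Each hypothesis in (9) is applied directly to the initial error or to a noise sample.
- **Orthogonality of state and noise.** The invariance step requires every related random state to be orthogonal to the incoming noise. Here only the given variables $x(0),w_1,w_2$ are involved, and their independence is a hypothesis.
- **The two directions.** In [6], transitions are matched in one direction, and the other is left to an analogous argument. Pairing states at equal times settles both at once.

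## 7 Case study in Smart Buildings

This section is an illustration and is not needed for the proofs. Adding the mean squares in (6) can also give the best possible precision without solving (9). The two-zone building of [6] has $z=(x_1,x_2)$, measures $x_1$ and $x_3$, and has $E=0.05I$ and

$$
A=\begin{bmatrix}.8725&.0625&.0375\\.0625&.8775&.0250\\0&0&.99\end{bmatrix},\qquad
B=\begin{bmatrix}.065&0\\0&.06\\0&0\end{bmatrix},
$$

$$
F=\begin{bmatrix}.05&-.02&0\\-.02&.05&0\\0&0&.1\end{bmatrix},\qquad
L=\begin{bmatrix}.5201&.0333\\-.2239&.0262\\.0022&.8196\end{bmatrix}.
$$

The initial data are $\bar x(0)=\hat x(0)=(16,16,0)^T$ and $e_0=x(0)-\hat x(0)=(0,-2,-5)^T$. We take $K=(HB)^{-1}HA$, which agrees with the gain printed in [6] to the digits shown.

With $N=A-LC$, this gain gives $G_0v=HFw_1$ and $G_k=[\,0\ \ HAN^{k-1}]$ for $k\ge1$. Direct calculation yields

$$
\|HA\|^2<0.92,\qquad \|N\|^2<0.9,\qquad \|HAe_0\|^2<3.64,\qquad \|Ne_0\|^2<3.81,
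$$

$$
\mathbb E\|HFw_1\|^2=0.0058,\qquad \mathbb E\|Fw_1-LEw_2\|^2<0.02.
$$

The first term of (6) thus has squared norm below $3.64$ at $t=1$, and below $0.92\cdot3.81<3.64$ afterwards. For every $t\ge1$,

$$
\mathbb E\|z(t)-\bar z(t)\|^2<3.64+0.0058+\frac{0.92\cdot0.02}{1-0.9}<4 .
$$

At $t=0$ the distance is $\|He_0\|=2$. Lemma 1 therefore gives precision $2$, and properties 1 and 2 exclude any smaller value. The bound reported in [6, Table 1] is $2.1194$.

## 8 Conclusions and future work

For LTI models with independent zero-mean noise, the accuracy theorem of [6] follows from superposition and a telescoping sum, with its hypotheses and precision unchanged. As in [6], the guarantee concerns the expected error at each time, and does not bound the largest error along a sample path. The argument depends on linearity through (6). Whether a comparably direct proof exists for useful classes of nonlinear plants is left for future work.

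## References

[1] B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

[2] M. Farina, L. Giulioni, L. Magni, and R. Scattolini. An MPC approach to output-feedback control of stochastic linear discrete-time systems. arXiv:1408.6723, 2014.

[3] A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. on Automatic Control*, 52(5):782–798, 2007.

[4] A. Girard and G. J. Pappas. Hierarchical control system design using approximate simulation. *Automatica*, 45(2):566–571, 2009.

[5] S. Haesaert, A. Abate, and P. M. J. Van den Hof. Correct-by-design output feedback of LTI systems. In *Proc. IEEE Conference on Decision and Control*, 2015.

[6] S. Haesaert, P. M. J. Van den Hof, and A. Abate. Observer-based correct-by-design controller synthesis. arXiv:1509.03427, 2015.

[7] D. Q. Mayne, S. V. Raković, R. Findeisen, and F. Allgöwer. Robust output feedback model predictive control of constrained linear systems. *Automatica*, 42(7):1217–1222, 2006.

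[8] C. Stamouli, A. Tsiamis, and G. J. Pappas. Layered control of partially observed stochastic systems. arXiv:2604.11956, 2026.

[9] P. Tabuada. *Verification and Control of Hybrid Systems*. Springer, 2009.

[10] M. Zamani, P. Mohajerin Esfahani, R. Majumdar, A. Abate, and J. Lygeros. Symbolic control of stochastic systems via approximately bisimilar finite abstractions. *IEEE Trans. on Automatic Control*, 59(12):3135–3150, 2014.
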